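# Reconstruction of Private Values in Randomized Gossip with a Binary Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the Binary Oracle gossip algorithm of Hanzely et al., run with generic stepsizes, discloses the private values of the whole network on every single link. A node that knows the schedule and sees only the comparison bits of one of its edges recovers rational inputs exactly, and all but boundedly many bits of arbitrary real inputs. We give rates for both results on every connected graph. Standard pairwise gossip admits no such reconstruction.

## 1 Introduction

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple connected graph with $n\ge2$ nodes and $m$ edges, and let node $i$ hold a private value $c_i\in\mathbb R$. In the average consensus problem, the nodes must compute $\bar c=\frac1n\sum_i c_i$ by communicating along edges. Standard Gossip [1] repeatedly selects a random edge and replaces the values at its endpoints by their mean.

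Hanzely, Konečný, Loizou, Richtárik and Grishchenko [8] proposed three variants meant to protect the values $c_i$. The most restrictive uses a *Binary Oracle*: the two endpoints learn only which of them has the larger value, and move towards each other by a prescribed step. The authors prove convergence rates and leave the protection unquantified.

We ask what a node can infer from the bits it receives. One might expect it to learn something about its neighbours and little about distant nodes. In fact, with generic stepsizes, it eventually learns essentially everything. An averaging step erases the difference between two values. A comparison step only translates them, so the difference survives and sooner or later changes a bit on every edge.

### 1.1 Background

*Reconstruction from linear messages.* Sundaram and Hadjicostis [12] showed that a synchronous linear iteration with generic weights lets each node compute all initial values. El Mrini, Cyffers and Bellet [6] developed reconstruction attacks on gossip averaging that reach distant nodes. They note that their method extends to time-varying gossip matrices known to the attacker. These are the closest results to ours. Both solve linear equations in real-valued messages. For pairwise gossip, those equations can remain underdetermined forever (Proposition 2).

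*Privacy and consensus.* Protection by correlated noise is studied in [10, 11], and differential privacy with respect to the view of one node in [3]. Yu et al. [13] study the leakage of nonlinear aggregation, for example computing a maximum. Their adversary, like ours, tests a candidate input by rerunning the protocol.

*Sign observations.* Work on sign-based consensus and optimization, such as [5, 14], concerns convergence. Recovering the state of a linear system from quantized outputs or signs is a classical topic [4, 9]. In our setting the signs also drive the dynamics, and the signs on all edges but one are hidden.

The update is a piecewise translation. Buzzi's theorem that piecewise isometries have zero entropy [2] is the intuition behind Section 3.3, although we do not use it. We know of no earlier reconstruction theorem for comparison-based gossip.

### 1.2 Main Contributions

Our results hold for almost every stepsize sequence within an arbitrarily small fixed relative distance of $\mu_t=\mu_0(t+1)^{-p}$, where $0\le p\le1$.

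**Rational inputs.** Any two inputs that do not differ by a constant are told apart by the bits of any one edge. The failure probability after $T$ iterations is $O(\log^4T/T)$. Consequently, integer or rational inputs are determined exactly, even for an observer who starts listening arbitrarily late.

**Real inputs.** The bits of one edge, together with a hint of bounded entropy, determine all bits on all edges. They then locate the input to within $O(\mu_T\log^2T/T)$. Observing every edge cannot do better than order $\mu_T/T$.

**Comparison of the methods.** The other methods considered in [8] can hide information permanently. In particular, the $\epsilon$-Gap Oracle, which was expected there to disclose more than the Binary Oracle, never determines a generic input.

| Method | Are two given inputs told apart? | What stays hidden of a real input | Result |
|---|---|---|---|
| Standard Gossip; Controlled Noise Insertion | can fail with positive probability | a random subspace | Prop. 2 |
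| $\epsilon$-Gap Oracle; Binary Oracle with one fixed stepsize | never, for close generic inputs | a neighbourhood | Prop. 2 |
| **Binary Oracle with generic stepsizes** | **almost surely** | **$O(1)$ bits** | Thms. 5, 8 |

*Table 1: Long-run leakage to a single node.*

The results are information-theoretic. Their exponents do not depend on the graph, but their constants do, and our proofs give no polynomial bound in $n$. The unperturbed sequence $\mu_0/\sqrt{t+1}$ is not covered.

### 1.3 Measures of Leakage

The observer is a node $o$ that follows the protocol. It knows the graph and the *schedule*, meaning the sequence of selected edges and stepsizes. This is the analogue of the known gossip matrices in [6]. It holds, for example, when the schedule is generated from a shared seed.

Fix one edge $e^\star$ at $o$. The bits returned on $e^\star$ are *observed*. The *view* consists of the schedule and the observed bits.

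Adding a constant to all inputs changes no bit, and $o$ knows its own value. We therefore normalize all inputs by $c_o=0$.

For an edge $e=(i,j)$ with a fixed orientation, let $a_e$ be its row of the incidence matrix, and put
$$d_e(x)=\langle a_e,x\rangle=x_i-x_j,\qquad \|x\|_{\mathcal G}=\max_{e\in\mathcal E}|d_e(x)|.$$
This is a norm on normalized inputs. We measure leakage by the probability that two inputs give different views, and by the conditional entropy of a random input given the view.

### 1.4 Outline

Section 2 recalls the algorithm and treats the other methods as a baseline. Section 3 presents the reconstruction results, Section 4 examines their sharpness, and Section 5 concludes. Proofs omitted from the main text are in the Appendix.

## 2 Gossip with a Binary Oracle

### 2.1 The Algorithm

We use the convention $\operatorname{sgn}0=1$.

> **Algorithm 1** (Binary Oracle; Algorithm 2 of [8])
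>
> **Input:** private values $c$ and positive stepsizes $\lambda^t$. Set $x^0=c$.
>
> For $t=0,1,\dots$:
> 1. Choose $e^t\in\mathcal E$ uniformly at random.
> 2. Obtain the bit $b^t=\operatorname{sgn}d_{e^t}(x^t)$.
> 3. Set $x^{t+1}=x^t-\lambda^tb^ta_{e^t}$.

**Definition 1** (Generic stepsizes). Fix $\mu_0>0$, $p\in[0,1]$ and $\theta\in(0,\frac12]$, and let $\mu_t=\mu_0(t+1)^{-p}$. The stepsizes are *generic* if they are independent of each other and of the edges, with $\lambda^t$ uniform on $[(1-\theta)\mu_t,(1+\theta)\mu_t]$.

The tolerance $\theta$ may be arbitrarily small. The convergence bound of [8, Theorem 6] applies to every such sequence, and for $p=\frac12$ it still gives the rate $O(\log T/\sqrt T)$. By Fubini's theorem, each almost sure statement below holds for almost every fixed stepsize sequence.

### 2.2 What the Other Methods Hide

Controlled Noise Insertion adds data-independent noise to the two selected values and then averages them. The $\epsilon$-Gap Oracle moves them towards each other by $\epsilon/2$ if they differ by at least $\epsilon$, and otherwise does nothing.

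**Proposition 2.** *Let $o$ see the schedule and everything exchanged on its own edges.*

1. *For Standard Gossip and Controlled Noise Insertion, there is a random subspace $W$, depending only on the selected edges, such that all inputs in $c+W$ give $o$ the same observations (with the same noise). For each edge $e=(i,j)$ not incident to $o$,*
$$\mathbb P(a_e\in W)\ge\frac1{\deg i+\deg j-1}.$$
*The expected dimension of $W$ is at least the sum of these bounds.*
2. *For the $\epsilon$-Gap Oracle, all answers on all edges depend on $c$ only through the floors and ceilings of the numbers $2d_e(c)/\epsilon$. For Algorithm 1 with $\lambda^t\equiv\lambda$, they depend on $c$ only through the numbers $\lfloor d_e(c)/\lambda\rfloor$.*

*Proof.* (1) With the stated probability, $e$ is selected before every other edge that meets $\{i,j\}$. Then $c_i$ and $c_j$ affect the rest of the computation only through their sum. Edges with this property are pairwise disjoint. Let $W$ be spanned by the vectors $a_e$ of those that avoid $o$.

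(2) The difference $d_e(x^t)-d_e(c)$ is an integer multiple of $\epsilon/2$, respectively $\lambda$, determined by the schedule and the earlier answers. The claim follows by induction on $t$. ∎

On the $n$-cycle, for example, Standard Gossip hides at least $(n-2)/3$ dimensions on average.

## 3 Reconstruction from a Single Edge

From now on the stepsizes are generic and the true input satisfies $\|c\|_{\mathcal G}\le R$. The letters $C$ and $\gamma$ denote positive constants that may change from line to line. They depend only on $\mathcal G,\mu_0,p,\theta$ and $R$. We write $\mathcal F_t$ for the $\sigma$-algebra generated by the schedule before time $t$.

### 3.1 Propagation of Disagreements

Let $\alpha(\mathcal G)$ be the algebraic connectivity, and put
$$V_t=\|x^t-\bar c\mathbf 1\|_2,\qquad \kappa=\sqrt{\alpha(\mathcal G)}/m,\qquad K=5/\kappa.$$
A time $t$ is *calm* if $V_t\le K\mu_t$. At such a time, all values are within a bounded number of steps of each other.

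**Lemma 3.** *For all $t\ge0$ and $k\ge1$, the probability that $[t,t+k)$ contains no calm time is at most $Ce^{-\gamma k}$.*

Let $Q(u,v,k)$ be the event that any $k$ consecutive times in $[u,v)$ include a calm one. Set $k_T=\lceil C_1\log T\rceil$ with $C_1$ large. Lemma 3 and a union bound give
$$\mathbb P\big(Q(0,3T,k_T)\big)\ge1-CT^{-3}\qquad(T\ge2).\tag{1}$$

Consider a second run $\tilde x$ with the same schedule. A *disagreement* is a time at which the two runs receive different bits. It is *observed* if it occurs on $e^\star$. The difference $\Delta^t=x^t-\tilde x^t$ changes only at disagreements, where
$$\Delta^{t+1}=\Delta^t-2\lambda^tb^ta_{e^t}.\tag{2}$$

A disagreement can amplify a tiny difference to the size of a step. It can also nearly cancel a large difference. The next lemma shows that such cancellations rarely prevent detection.

**Lemma 4.** *Let $0\le u<v$, $k\ge1$ and $r>0$. Let $\tilde x$ start at time $u$ from any $\mathcal F_u$-measurable state. On the event $\|\Delta^u\|_{\mathcal G}\ge r$,*
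$$\mathbb P\big(Q(u,v,k),\ \text{no observed disagreement in }[u,v)\ \big|\ \mathcal F_u\big)\le\frac{Ck^2r}{\mu_v}+C\exp\Big(-\frac{\gamma(v-u)r}{k\mu_v}\Big).$$

### 3.2 Reconstruction of Rational Inputs

For a sufficiently large constant $C_0$, define the resolution
$$r_T=C_0\,\mu_T\,\frac{\log^2T}{T}.$$

**Theorem 5.** *Let $\tilde c\ne c$ be any other normalized input.*

1. *If $T\ge2$ and $\|c-\tilde c\|_{\mathcal G}\ge r_T$, then $c$ and $\tilde c$ produce the same observed bits before time $T$ with probability at most $C\log^4T/T$.*
2. *Almost surely, their observed bits differ infinitely often.*

A union bound over the candidates gives the following.

**Corollary 6.** *Let $\mathcal X$ be a fixed countable set of normalized inputs that contains $c$, such as the set of rational ones. Almost surely, $c$ is the only element of $\mathcal X$ that reproduces all but finitely many observed bits.*

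*If $\mathcal X$ is finite and $r_T$-separated, the view before time $T$ identifies $c$ with probability at least $1-C|\mathcal X|\log^4T/T$.*

The observer can therefore enumerate $\mathcal X$ and keep the first candidate not yet refuted. After an almost surely finite time, this candidate is $c$.

Theorem 5 also rules out differential privacy. The event that the observed bits match those of $c$ has probability one under $c$, and vanishing probability under $\tilde c$. Hence no $(\varepsilon,\delta)$ guarantee with $\varepsilon<\infty$ and $\delta<1$ holds uniformly in $T$. This is so even for inputs that have the same average and differ only far from $o$.

### 3.3 Reconstruction of Real Inputs

Real inputs cannot be handled by a union bound. Instead we decode the hidden bits one at a time. Let the *cell* $\mathcal C_T$ be the set of normalized inputs that produce the same bits $b^0,\dots,b^{T-1}$ as $c$.

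**Lemma 7.** *For $T\ge2$, with probability at least $1-CT^{-3}$, every $\tilde c\in\mathcal C_T$ satisfies $\|\tilde c-c\|_{\mathcal G}\le r_T$.*

Once the cell is small, the earlier bits usually determine the next one. When they do not, the two possible continuations separate by a whole step, and the observer soon sees which one is correct.

> **Algorithm 2** (Decoder)
>
> **Input:** the view and a set $S$ of times, called the hint.
>
> For $t=0,1,\dots$:
> 1. Call a sign $\beta$ *admissible* if some input produces the bits decoded so far, then $\beta$ at time $t$, and then the observed bits in $(t,t+\lceil\sqrt t\,\rceil]$.
> 2. If exactly one sign is admissible, output it. Otherwise output $-1$ if $t\in S$, and $+1$ if $t\notin S$.

Call $t$ *ambiguous* if both signs are admissible given the true earlier bits. The true bit is always admissible, so the decoder makes no error with the hint
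$$S=\{t:\ t\text{ is ambiguous and }b^t=-1\}.$$

**Theorem 8.**

1. *For $t\ge2$, we have $\mathbb P(t\text{ is ambiguous})\le Ct^{-3/2}\log^6t$. In particular, $S$ is almost surely finite.*
2. *The hint and the view up to time $T+\lceil\sqrt T\,\rceil$ determine $b^0,\dots,b^{T-1}$. With probability at least $1-CT^{-3}$, they determine $c$ to within $r_T$. The hint and the whole view almost surely determine $c$.*
3. *Let $c$ be drawn, independently of the schedule, from any distribution on $\{\|c\|_{\mathcal G}\le R\}$. Then its conditional distribution given the view is almost surely purely atomic, and*
$$H(c\mid\mathrm{view})\le C,$$
*where $H$ is Shannon entropy and $C$ does not depend on the distribution.*

Thus only boundedly many bits remain hidden, however many digits the input has. For an input with a density, these bits may affect the leading digits. For inputs of finite precision, Corollary 6 removes them too.

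## 4 Sharpness of the Results

The hint cannot be dropped, and the resolution $r_T$ is optimal up to its logarithmic factor. For $p=0$, so is the failure probability in Theorem 5.

**Proposition 9.**

1. *If $e^0$ is not incident to $o$ and $|d_{e^0}(c)|<4\lambda^0$, then $c-2\lambda^0b^0a_{e^0}$ gives the same view as $c$.*
2. *Let $0<r<\min_e|d_e(c)|$. With probability at least $1-Tr/(\theta\mu_T)$, the cell $\mathcal C_T$ contains every input within distance $r$ of $c$.*
3. *Let $p=0$, and suppose some edge is not incident to $o$. There are inputs $c\ne\tilde c$ that, for all large $T$, give the same observed bits before time $T$ with probability at least $1/(16mT)$.*

Part 1 is consistent with Corollary 6. The second input depends on $\lambda^0$, so it almost surely lies outside any countable set fixed in advance.

## 5 Conclusion

Restricting each exchange to one comparison bit does not by itself protect the inputs of a gossip algorithm. With generic stepsizes and a known schedule, one edge asymptotically carries all the information in the network, up to a bounded number of bits. Any protection must come from another source, such as a secret schedule, specially chosen stepsizes, early stopping or the cost of decoding.

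Two questions remain open. The first is what happens for the unperturbed stepsizes $\mu_0/\sqrt{t+1}$. The second is whether reconstruction is possible in time polynomial in $n$.

## A Proofs for Section 3

We use two elementary facts throughout. First, $|V_{t+1}-V_t|\le\sqrt2\lambda^t\le3\mu_t$. Second, $\langle a_e,a_g\rangle$ equals $2$ if $e=g$, equals $\pm1$ if the two edges share one node, and equals $0$ otherwise.

### A.1 Four Lemmas

The first lemma says that near-ties are rare.

**Lemma 10.**

1. *Let $z^u$ be $\mathcal F_u$-measurable, and let $z^{t+1}=z^t-\lambda^t\beta^ta_{e^t}$, where each sign $\beta^t$ is determined by $\mathcal F_t$ and $e^t$. Let $\psi\in\mathbb Z^n$. Condition on $\mathcal F_u$ and on all selected edges. If $\langle\psi,a_{e^t}\rangle\ne0$ for some $t\in[u,s)$, then*
$$\mathbb P\big(|\langle\psi,z^s\rangle|\le r\big)\le\frac r{\theta\mu_s}.$$
2. *For distinct edges $e$ and $f$,*
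$$\mathbb P\big(|d_e(x^t)|\le r,\ |d_f(x^t)|\le r\big)\le C(r/\mu_t)^2+2e^{-t/m}.$$

*Proof.* (1) Take the last such $t$. Then
$$\langle\psi,z^s\rangle=\langle\psi,z^t\rangle-\lambda^t\beta^t\langle\psi,a_{e^t}\rangle.$$
The coefficient of $\lambda^t$ is a nonzero integer. The stepsize $\lambda^t$ is independent of $z^t$ and $\beta^t$, and its density is at most $1/(2\theta\mu_s)$.

(2) Condition on all selected edges. Except with probability $2e^{-t/m}$, both $e$ and $f$ occur before time $t$. Let $s<t$ be the last time at which the selected edge $g$ meets $e$ or $f$, and put
$$\psi=\langle a_f,a_g\rangle a_e-\langle a_e,a_g\rangle a_f\ne0.$$
This vector is orthogonal to $a_{e^{s'}}$ for all $s'\in[s,t)$. It lies in the span of $a_e$ and $a_f$, so it is not orthogonal to both of them. Hence part 1 applies to $\psi$ on $[0,s)$.

The two near-ties imply $|\langle\psi,x^s\rangle|=|\langle\psi,x^t\rangle|\le4r$, which has probability at most $4r/(\theta\mu_t)$. Given $\mathcal F_s$, apply part 1 on $[s,t)$ to whichever of $e,f$ meets $g$. This gives a further factor $r/(\theta\mu_t)$. ∎

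The second lemma gives a matching lower bound when the values are close together.

**Lemma 11.** *For every $K'>0$ there are $L,t_0,q>0$ with the following property. Let $t\ge t_0$, let $e$ be an edge, and let $I\subset[-\theta\mu_t/4,\theta\mu_t/4]$ be an interval, where $e$ and $I$ may depend on $\mathcal F_t$. On the event $V_t\le K'\mu_t$, with conditional probability at least $q|I|/\mu_t$, there is $s\in[t,t+L)$ such that*
$$e^t=\dots=e^s=e\qquad\text{and}\qquad d_e(x^s)\in I.$$

*Proof.* Rescale so that $\mu_t=1$, and let $L=2\lceil12K'/\theta\rceil+3$. Choose $t_0$ so that $\mu_s\ge1-\theta/4$ for $s\in[t,t+L]$. Then each $Y=2\lambda^s$ has density at least $1/(4\theta)$ on $[2-\theta,2+\theta]$.

Write $d=d_e(x)$. Selecting $e$ maps $d$ to $d-Y\operatorname{sgn}d$, and so maps $z=|d|$ to $|z-Y|$. Initially $z\le\sqrt2K'$.

While $z>\theta/2$, prescribe the following round.

- Select $e$ with $Y_1\in[2+\theta/4,2+\theta/2]$. If $z\ge Y_1$, then $z$ falls by more than $2$ and the round ends.
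- Otherwise select $e$ again, with $Y_2\in[2,2+\theta/8]$. Since $Y_1-Y_2\in[\theta/8,\theta/2]$, the new value is $z-(Y_1-Y_2)\le z-\theta/8$.

After at most $\lceil12K'/\theta\rceil$ rounds we have $|d|\le\theta/2$. Put $\beta=\operatorname{sgn}d$, and select $e$ with $Y_1\in[2-\theta/4,2+\theta/4]$. This reverses the sign. Each step prescribed so far has probability at least $1/(32m)$.

Selecting $e$ again gives $d-\beta Y_1+\beta Y_2$. This lies in $I$ exactly when $Y_2\in Y_1+\beta(I-d)$, which is a subinterval of $[2-\theta,2+\theta]$. That step therefore succeeds with probability at least $|I|/(4\theta m)$. Finally select $e$ once more, which has probability $1/m$. ∎

The third lemma repeats a trial at calm times.

**Lemma 12.** *Fix $L$ and $t_0$, let $u<v$, and put $s_0=\lceil\max\{t_0,(u+v)/2\}\rceil$. For $t\in[s_0,v-L]$, let $G_t\in\mathcal F_t$ and $A_t\in\mathcal F_{t+L}$. Suppose that $\mathbb P(A_t\mid\mathcal F_t)\ge\eta$ whenever $t$ is calm and $G_t$ holds, where $\eta\in(0,1]$.*

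*Then, given $\mathcal F_u$, the probability that $Q(u,v,k)$ and all the $G_t$ hold but no $A_t$ occurs is at most $C\exp(-\gamma\eta(v-u)/k)$. Here $C$ and $\gamma$ depend only on $L$ and $t_0$.*

*Proof.* Let $\sigma_1$ be the first calm time $t\ge s_0$ at which $G_t$ holds. Let $\sigma_{j+1}$ be the first such time at or after $\sigma_j+L$. On the event in question, the first $J=\lfloor(v-s_0)/(k+L)\rfloor$ of these stopping times are at most $v-L$, and all these trials fail.

For $J\ge1$, successive conditioning bounds the probability by $(1-\eta)^J$. In all cases it is at most $e^{-\eta J}$, and $J\ge(v-u)/(2(L+1)k)-t_0-2$. ∎

The last lemma compares observed disagreements with arbitrary ones. Put $h_t=1$ if $\operatorname{sgn}d_e(x^t)\ne\operatorname{sgn}d_e(\tilde x^t)$ for some edge $e$. Otherwise put $h_t=\min\{1,\|\Delta^t\|_{\mathcal G}/\mu_t\}$.

**Lemma 13.** *There are constants $L$ and $t_0$ such that the following hold for every second run.*

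1. *If $t\ge t_0$ is calm, then $\mathbb P(\text{an observed disagreement in }[t,t+L)\mid\mathcal F_t)\ge\gamma h_t$.*
2. *If $t\ge k\ge1$, then $\mathbb P(\text{a disagreement in }[t,t+k)\mid\mathcal F_t)\le Ckh_t$.*

*Proof.* (1) Suppose that $t$ is large and $V_t\le K'\mu_t$. Let $e$ be an edge with $D=d_e(\Delta^t)\ne0$. Apply Lemma 11 to the open interval $I$ between $0$ and $\operatorname{sgn}(D)\min\{|D|,\theta\mu_t/4\}$.

On the event of that lemma, either a disagreement on $e$ occurs before time $s$, or $d_e(\tilde x^s)=d_e(x^s)-D$ has the opposite sign to $d_e(x^s)$. Thus
$$\mathbb P\big(\text{a disagreement on $e$ within $L(K')$ steps}\mid\mathcal F_t\big)\ge\gamma(K')\min\{1,|D|/\mu_t\}.\tag{3}$$

Now start from a calm time. If the two runs have different signs on some edge $g_1$, it is selected next with probability $1/m$. Otherwise apply (3) to an edge $g_1$ that attains $\|\Delta^t\|_{\mathcal G}$. In both cases, a disagreement on $g_1$ occurs within a bounded time with probability at least $\gamma h_t$.

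Choose distinct edges $g_1,\dots,g_J=e^\star$ such that consecutive edges share a node. Suppose the first disagreement on $g_j$ in stage $j$ occurs at time $s$. This event does not involve $\lambda^s$. By (2), $d_{g_{j+1}}(\Delta)$ changes by $\pm2\lambda^s$, which is uniform on an interval of length $4\theta\mu_s$. So, with probability at least $\frac12$,
$$|d_{g_{j+1}}(\Delta^{s+1})|\ge\theta\mu_s.$$

Only boundedly many steps have passed since the calm time, so $V_{s+1}\le K_j\mu_{s+1}$ for a constant $K_j$. By (3), stage $j+1$ produces a disagreement on $g_{j+1}$ within a bounded time, with probability bounded below. There are at most $m$ stages, which proves the claim.

(2) We may assume $h_t<1$, so the two runs have the same sign on every edge at time $t$. If their first disagreement is at time $s$, then $e^s$ meets one of $e^t,\dots,e^{s-1}$, and $|d_{e^s}(x^s)|\le h_t\mu_t$. Since $\mu_s\ge\mu_t/2$, Lemma 10(1) bounds the probability of this by $2h_t/\theta$. Sum over $s$. ∎

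### A.2 Proof of Lemma 3

This is a drift argument of a standard kind [7]. Expanding the update, as in [8, Lemma 3], gives
$$V_{s+1}^2=V_s^2-2\lambda^s|d_{e^s}(x^s)|+2(\lambda^s)^2.\tag{4}$$
Moreover, $\sum_e|d_e(x^s)|\ge\big(\sum_ed_e(x^s)^2\big)^{1/2}\ge\sqrt{\alpha(\mathcal G)}\,V_s$. Hence
$$\mathbb E[V_{s+1}^2\mid\mathcal F_s]\le V_s^2-2\kappa\mu_sV_s+5\mu_s^2.$$
If $s$ is not calm, concavity of the square root yields
$$\mathbb E[V_{s+1}-V_s\mid\mathcal F_s]\le-\kappa\mu_s+\frac{5\mu_s^2}{2V_s}\le-\frac{\kappa\mu_s}2.\tag{5}$$
The martingale differences $\xi_s=V_{s+1}-\mathbb E[V_{s+1}\mid\mathcal F_s]$ satisfy $|\xi_s|\le6\mu_s$.

Put $v=t+k-1$ and $u_0=\lfloor v/M\rfloor$ for an integer $M\ge2$. Then $\mu_v\le\mu_s\le M\mu_v$ on $[u_0,v]$. We can fix $M$ so that, for all large $v$ and every schedule,
$$V_{u_0}\le\frac\kappa4\sum_{s=u_0}^{v-1}\mu_s.\tag{6}$$
To see this, note that (4) gives $V_{u_0}^2\le V_0^2+5\sum_{s<v}\mu_s^2$.

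- If $p<1$, this bound is $O(v^{1-p})$, while the sum in (6) has order $v^{1-p}$ for $M=2$.
- If $p=1$, then $V_{u_0}$ is bounded independently of $M$, while the sum tends to $\mu_0\log M$.

Bounded values of $v$, and hence of $k$, are absorbed into $C$.

Suppose $[t,v]$ contains no calm time. If $[u_0,v]$ contains none either, then (5), (6) and $V_v\ge0$ force
$$\sum_{s=u_0}^{v-1}\xi_s\ge\kappa(v-u_0)\mu_v/4.$$
By Azuma's inequality, this has probability at most $e^{-\gamma v}$.

Otherwise let $u<t$ be the last calm time in $[u_0,v]$, and put $j=v-u-1\ge k-1$. Since $V_{u+1}\le(K+3)M\mu_v$, we get
$$\sum_{s=u+1}^{v-1}\xi_s\ge\big(\kappa j/2-(K+3)M\big)\mu_v.$$
For each fixed $u$, Azuma's inequality bounds the probability of this by $Ce^{-\gamma j}$. Summing over $j\ge k-1$ completes the proof. ∎

### A.3 Proof of Lemma 4

All probabilities are conditional on $\mathcal F_u$. We may assume $r\le\mu_v$. Let $\tau$ be the first observed disagreement at or after $u$, and take $L,t_0$ from Lemma 13.

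*Step 1: the total chance of detection is bounded.* Let $u'=\max\{u,t_0,k\}$. By Lemma 13(1),
$$\gamma\,\mathbb E\sum_{t\ge u'}h_t\,\mathbf 1\{t\text{ calm},\ t\le\tau\}\le\sum_t\mathbb P(t\le\tau<t+L)\le L.\tag{7}$$

*Step 2: few disagreements go unobserved.* Let $\zeta$ be the first time $t\ge u+k-1$ such that $(t-k,t]$ contains no calm time. On $Q(u,v,k)$ we have $\zeta\ge v$. Let $N$ be the number of disagreements in $[u,\min\{\tau,\zeta,v\})$.

Apart from at most $t_0+2k$ initial ones, each of these lies in $[\sigma,\sigma+k)$ for some calm $\sigma\in[u',\tau]$. Therefore
$$N\le t_0+2k+k\sum_{\sigma\ge u'}\mathbf 1\{\sigma\text{ calm},\ \sigma\le\tau\}\,\mathbf 1\{\text{a disagreement in }[\sigma,\sigma+k)\}.$$
Lemma 13(2) and (7) give $\mathbb EN\le Ck^2$.

*Step 3: near-cancellation is unlikely.* Whether time $t$ is counted by $N$ is determined by $\mathcal F_t$ and $e^t$. At such a time, $d_{e^t}(\Delta)$ changes by $\pm4\lambda^t$. The conditional probability that $\|\Delta^{t+1}\|_{\mathcal G}<r$ is thus at most $r/(\theta\mu_v)$. So the probability that $\|\Delta^t\|_{\mathcal G}<r$ for some $t\in[u,\min\{\tau,\zeta,v\}]$ is at most
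$$\frac r{\theta\mu_v}\,\mathbb EN\le\frac{Ck^2r}{\mu_v}.$$

*Step 4: a persistent difference is detected.* It remains to bound the probability that $Q(u,v,k)$ holds, $\tau\ge v$, and $\|\Delta^t\|_{\mathcal G}\ge r$ throughout $[u,v]$.

Let $G_t$ be the event $\|\Delta^t\|_{\mathcal G}\ge r$, and let $A_t$ be the event of an observed disagreement in $[t,t+L)$. For $t\ge(u+v)/2$ we have $\mu_t\le2\mu_v$, so $h_t\ge r/(2\mu_v)$ on $G_t$. By Lemma 13(1), Lemma 12 applies with $\eta=\gamma r/\mu_v$. This gives the exponential term. ∎

### A.4 Proof of Theorem 5

(1) Apply Lemma 4 with $u=0$, $v=T$, $k=k_T$ and $r=r_T$. The first term is at most $C\log^4T/T$. The second is at most $CT^{-3}$ if $C_0$ is large enough. Add the failure probability in (1).

(2) By (2), a disagreement makes $\|\Delta\|_{\mathcal G}$ vanish for at most one value of the stepsize. Hence, for each fixed $u$, we have $\|\Delta^u\|_{\mathcal G}>0$ almost surely, and so $\mathbb P(\|\Delta^u\|_{\mathcal G}<r_T)\to0$ as $T\to\infty$.

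Apply Lemma 4 on $[u,T)$ with $k=k_T$ and $r=r_T$, use (1), and let $T\to\infty$. Almost surely there is an observed disagreement at or after time $u$. This holds for every $u$. ∎

### A.5 Proof of Lemma 7

We may assume that $T$ is large, so that $r_T\le\theta\mu_T/4$. Fix an edge $e$, and let $I$ be $(0,r_T)$ or $(-r_T,0)$. At a calm time $t\in[T/2,T)$, the event of Lemma 11 has conditional probability at least $qr_T/(2\mu_T)$.

By Lemma 12 and (1), if $C_0$ is large enough, then with probability at least $1-CT^{-3}$ there is $s<T$ with $e^s=e$ and $d_e(x^s)\in I$. Take a union bound over the $2m$ choices of $e$ and $I$.

Let $\tilde c\in\mathcal C_T$. Its run satisfies $\tilde x^s=x^s+\tilde c-c$ for $s\le T$. Agreement at a time with $d_e(x^s)\in(0,r_T)$ forces $d_e(\tilde c-c)>-r_T$. Agreement at a time with $d_e(x^s)\in(-r_T,0)$ forces $d_e(\tilde c-c)<r_T$. ∎

### A.6 Proof of Theorem 8

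For a fixed edge sequence, admissibility is defined by projecting a finite Boolean combination of linear inequalities in the input and the stepsizes. The decoder and the events below are therefore measurable.

(1) We may assume that $t$ is large. Put
$$\ell=\lceil\sqrt t\,\rceil,\qquad v=t+\ell+1,\qquad\rho=\frac{r_t}{\mu_t}=\frac{C_0\log^2t}t.$$
Then $v\le3t$ and $\mu_v\ge\mu_t/3$.

Define the *flipped run* $w$ by $w^t=x^t$ and $w^{t+1}=x^t+\lambda^tb^ta_{e^t}$, after which $w$ follows Algorithm 1. Let $Z$ be the event $|d_{e^t}(x^t)|\le r_t$. The edge $e^t$ has been selected before, except with probability $e^{-t/m}$. Hence Lemma 10(1) gives $\mathbb P(Z)\le C\rho$.

Consider four further events.

- $B_0$: either $Q(0,3t,k_t)$ fails, or the conclusion of Lemma 7 fails at time $t$. We have $\mathbb P(B_0)\le Ct^{-3}$.

- $B_1$: two distinct edges satisfy $|d_e(x^t)|\le r_t$. By Lemma 10(2), $\mathbb P(B_1)\le C\rho^2$.

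- $B_2$: for some $s\in(t,v)$, the edge $e^s$ meets one of $e^t,\dots,e^{s-1}$, and $|d_{e^s}(w^s)|\le r_t$. The event $Z$ is determined by $\mathcal F_t$ and the edges. So Lemma 10(1), applied to $w$, gives $\mathbb P(Z\cap B_2)\le C\rho\cdot\ell\rho$.

- $B_3$: the event $Q(t+1,v,k_t)$ holds, and $x$ and $w$ have no observed disagreement in $(t,v)$. Here $Z\in\mathcal F_{t+1}$ and $\|x^{t+1}-w^{t+1}\|_{\mathcal G}=4\lambda^t\ge2\mu_t$. Apply Lemma 4 with $r=C_2\mu_v\log^2t/\ell$, where $C_2$ is a large constant. For large $t$ we have $r\le2\mu_t$, and we obtain $\mathbb P(Z\cap B_3)\le C\rho\log^4t/\ell$.

These four bounds sum to at most $Ct^{-3/2}\log^6t$. It remains to show that an ambiguous time implies $B_0\cup B_1\cup(Z\cap B_2)\cup(Z\cap B_3)$.

Suppose that $t$ is ambiguous and $B_0$ fails. Some $\tilde c\in\mathcal C_t$ produces the bit $-b^t$ at time $t$ and the true observed bits in $(t,v)$. Since $\|\tilde c-c\|_{\mathcal G}\le r_t$, the event $Z$ holds. Also $\tilde x^{t+1}=w^{t+1}+\tilde c-c$.

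Suppose that $B_1$ and $B_2$ fail as well. We claim that $|d_{e^s}(w^s)|>r_t$ for all $s\in(t,v)$. If $e^s$ meets an edge selected in $[t,s)$, this holds because $B_2$ fails. Otherwise $e^s\ne e^t$ and $d_{e^s}(w^s)=d_{e^s}(x^t)$, so it holds because $Z$ occurs and $B_1$ fails.

By induction on $s$, the runs $\tilde x$ and $w$ then receive the same bits throughout $(t,v)$, and their difference stays equal to $\tilde c-c$. So $w$ produces the true observed bits there, and $B_3$ holds.

This proves the bound. The set $S$ is finite by the Borel–Cantelli lemma.

(2) With the hint $S$, Algorithm 2 outputs $b^0,\dots,b^{T-1}$ from the stated part of the view. Together with the schedule, these bits determine $\mathcal C_T$, and Lemma 7 applies. The cells are nested and $r_T\to0$, so $\bigcap_T\mathcal C_T=\{c\}$ almost surely.

(3) The bound in part 1 is uniform over $\|c\|_{\mathcal G}\le R$, so it also holds for a random input. By part 2, $c$ is almost surely a function of the view and the finite set $S$. Its conditional distribution is therefore carried by a countable set. By subadditivity of entropy,
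$$H(c\mid\mathrm{view})\le H(S)\le\sum_{t\ge0}H(\mathbf 1\{t\in S\})\le C+C\sum_{t\ge2}t^{-3/2}\log^7t<\infty.\qquad∎$$

## B Proofs for Section 4

### B.1 Proof of Proposition 9

(1) Write $e=e^0$ and $\tilde c=c-2\lambda^0b^0a_e$. Then $d_e(\tilde c)=d_e(c)-4\lambda^0b^0$ has sign $-b^0$. Hence $\tilde x^1=\tilde c+\lambda^0b^0a_e=x^1$. The only differing bit is not observed.

(2) If $|d_{e^t}(x^t)|>r$ for all $t<T$, then by induction every input within distance $r$ of $c$ produces the same bits as $c$. If $e^t$ meets no earlier edge, this inequality holds by the choice of $r$. Otherwise, by Lemma 10(1), it fails with probability at most $r/(\theta\mu_T)$. Sum over $t<T$.

(3) Let $e$ be an edge not incident to $o$. Choose $c$ such that $0<d_e(c)<4\mu_0$ and $d_g(c-\mu_0a_e)\ne0$ for every edge $g$. Put $\tilde c=c-2\mu_0a_e$ and $r=\theta\mu_0/(2T)$.

With probability $1/(8mT)$, we have $e^0=e$ and $|\lambda^0-\mu_0|\le r/4$. The first step is then an unobserved disagreement, and
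$$\|\Delta^1\|_{\mathcal G}=4|\lambda^0-\mu_0|\le r.$$
For large $T$ we also have $\min_g|d_g(x^1)|>r$. By part 2, applied from time $1$, there is no further disagreement before time $T$ with conditional probability at least $\frac12$. ∎

## C Notation Glossary

| Symbol | Meaning |
|---|---|
| $o$, $e^\star$ | observer and observed edge |
| $a_e$, $d_e(x)$ | incidence vector of $e=(i,j)$, and $x_i-x_j$ |
| $\Vert x\Vert_{\mathcal G}$ | largest difference across an edge |
| $e^t$, $\lambda^t$, $b^t$ | edge, stepsize and bit at time $t$ |
| $\mu_t$, $\theta$ | nominal stepsize and relative tolerance |
| $\mathcal F_t$ | schedule before time $t$ |
| $V_t$ | Euclidean distance from consensus |
| $Q(u,v,k)$ | any $k$ consecutive times in $[u,v)$ include a calm one |
| $\Delta^t$ | difference between two runs |
| $\mathcal C_T$, $r_T$ | cell of the true input, and resolution |
| $S$ | hint |
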